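# The Exact Minimax Regret of Logistic Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret under logarithmic loss measures the complexity of a model in sequential prediction, universal coding and model selection. For logistic regression, precise expressions are available only when the dimension $d$ is much smaller than the sample size $n$. We determine the fixed-design minimax regret for Gaussian features, for all $n$, all $d$ and every bound on the Euclidean norm of the weights. It equals the value $\rho$ of a scalar minimization involving the Moreau envelope of the logistic loss, up to an error $O((1+\sqrt\rho)\log nd)$. The formula shows that the classical Fisher-information approximation remains accurate to $o(d)$ up to $d=o(n)$, and it supplies the correct value when $d$ is proportional to $n$. In that regime we also prove that every predictor that does not see future features incurs an additional regret of order $d$. This includes every Bayes mixture whose prior does not depend on the features.

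## 1 Introduction

Under logarithmic loss, a predictor assigns probabilities to a sequence of labels and is compared with the best member of a model in hindsight. The smallest achievable worst-case difference is the minimax regret. The same number is the complexity term of the minimum description length principle. For a regular model of fixed dimension $d$ with Fisher information $I$, Rissanen [Ris96] showed that it equals
$$\frac d2\log\frac n{2\pi}+\log\int\sqrt{\det I(\mathbf w)}\,d\mathbf w+o(1).\tag{1}$$
This expansion rests on a quadratic approximation of the likelihood. Such approximations are known to fail for logistic regression when $d$ and $n$ are comparable [SC19].

Let $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=-\log\sigma(t)$. Given a matrix $\mathbf X\in\mathbb R^{n\times d}$ with rows $\mathbf x_i$, labels $\mathbf y\in\{\pm1\}^n$ and a radius $R\in(0,\infty]$, the best loss in hindsight is
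$$F_{\mathbf y}(\mathbf X)=\inf_{\|\mathbf w\|\le R}\ \sum_{i=1}^n\ell(y_i\mathbf x_i^T\mathbf w).$$
A predictor is a distribution $Q(\cdot|\mathbf X)$ on $\{\pm1\}^n$. Its regret is
$$\mathrm{Reg}(Q,\mathbf X)=\max_{\mathbf y}\{-\log Q(\mathbf y|\mathbf X)-F_{\mathbf y}(\mathbf X)\}.\tag{2}$$
We ask three questions. *What is the smallest value of (2) when $d$ is large? Over what range is (1) correct? Can the smallest value be reached without seeing the features in advance?*

**Assumption 1 (Gaussian features).** The $\mathbf x_i$ are iid $\mathcal N(\mathbf 0,\mathbf I_d)$, and $n,d\ge2$.

By whitening, the results also cover $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ features, $\boldsymbol\Sigma\succ0$, with the constraint $\mathbf w^T\boldsymbol\Sigma\mathbf w\le R^2$. Nothing is assumed about the labels.

**Overview of Contributions.**

- We give one formula for the minimax regret, with a finite-sample error bound that is uniform in $n$, $d$ and $R$; see Theorem 2.1.
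- We bound the formula on both sides in closed form. These bounds connect (1) with Cover's count of separable labelings; see Corollary 2.1.
- We prove that online predictors, including Bayes mixtures, miss the minimax regret by a constant factor in the proportional regime; see Theorem 3.1.

### 1.1 Prior Work

Shtarkov [Sht87] expressed the minimax regret as the logarithm of a sum over all labelings. The closest work to ours is by Jacquet, Shamir and Szpankowski [JSS21, JSS22], who evaluate this sum for logistic regression. For general features they obtain an expansion of the form (1) when $d=o(n^{1/3})$, and they compute its constant for spherically symmetric features. Their remainder is finer than ours in that range. Our formula has no restriction on $d$.

Bounds for worst-case features appear in [KN04, FKL+18, Sha20]. Large or unbounded weights are treated in [DJWS24, QRZ24]. To our knowledge, none of these works identifies the limit of the regret per parameter at fixed $n/d$ and $R$. Exact high-dimensional expressions are known for Gaussian likelihoods, through intrinsic volumes [Mou23] or the spectrum of the design [DSYW20].

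Our proof combines several existing techniques. Moreau envelopes govern the typical behavior of convex M-estimators [TAH18, SC19], whereas the Shtarkov sum is a large-deviation quantity. For the upper bound we apply Gordon's inequality [Gor85] to exponential moments, as in [Sto13]. Related estimates for cones are in [ALMT14]. For the lower bound we use a Kac–Rice change of variables, as in [MBB20, AMS25]. We then pass to typical designs by planting and concentration, in the spirit of [AC08, Fri90]. The additional ingredient is that our upper bound survives arbitrary offsets of the margins, and therefore also controls the planted design.

**Notation.** Logarithms are natural and $H$ denotes entropy. We write $G\sim\mathcal N(0,1)$, and $\phi_R$ for the density of $RG$. We set $N=nd$ and $\Lambda=\log N$. The letter $C$ denotes absolute constants that may change between lines. The Moreau envelope of $\ell$ is
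$$M(\omega;\tau)=\min_z\Big\{\ell(z)+\frac{(z-\omega)^2}{2\tau}\Big\}.$$

## 2 Fixed Design

### 2.1 Background on the Shtarkov Sum

Suppose that the predictor may use all of $\mathbf X$. Then (2) is minimized by $Q(\mathbf y|\mathbf X)\propto e^{-F_{\mathbf y}(\mathbf X)}$, and the minimum is [Sht87]
$$\mathcal R(\mathbf X)=\log S(\mathbf X),\qquad S(\mathbf X)=\sum_{\mathbf y\in\{\pm1\}^n}e^{-F_{\mathbf y}(\mathbf X)}.$$
Note that $1\le S\le 2^n$.

### 2.2 Fundamental Limits

For finite $R$, define $Z(R,\tau)=2\,\mathbb E\,e^{-M(RG;\tau)}$ and
$$\boxed{\ \rho(n,d,R)=\inf_{\tau>0}\Big\{n\log Z(R,\tau)+\frac d2\log\Big(1+\frac{R^2}{\tau}\Big)\Big\}.\ }\tag{3}$$
Set $\rho(n,d,\infty)=nH(\min\{d/n,1/2\})$, where $H$ is the binary entropy.

**Theorem 2.1 (Minimax regret).** *Let Assumption 1 hold, let $R\in(0,\infty]$, and write $\rho=\rho(n,d,R)$. With probability at least $1-1/(nd)$,*
$$\rho-C(1+\sqrt\rho)\log(nd)\ \le\ \mathcal R(\mathbf X)\ \le\ \rho+C\log(nd).$$

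The proof is in Appendix B. The theorem gives $\mathcal R/\rho\to1$ in probability whenever $\rho\gg\log^2(nd)$. In particular, if $n/d\to\delta\in(0,\infty)$ and $R<\infty$ is fixed, then
$$\frac{\mathcal R(\mathbf X)}d\ \xrightarrow{P}\ \inf_{\tau>0}\Big\{\delta\log Z(R,\tau)+\frac12\log\Big(1+\frac{R^2}\tau\Big)\Big\}.\tag{4}$$

One may read the second term of (3) as the cost of describing the weights at squared resolution $\tau$. The first term charges each sample for the freedom left at that resolution.

### 2.3 The Accuracy of the Fisher-Information Approximation

Let $J=\mathbb E\,\sigma'(RG)$. This is the Fisher information at a point of norm $R$, in any direction orthogonal to that point. Define the increasing concave function
$$h(x)=\inf_{v>0}\Big\{\frac{xv}2+\frac12\log\Big(1+\frac1v\Big)\Big\}=\frac{\sqrt{x^2+4x}-x}{4}+\log\frac{\sqrt x+\sqrt{x+4}}2.$$

**Corollary 2.1 (Closed-form bounds).** *Let $R<\infty$, $x=nJR^2/d$ and $\epsilon=d\,h(x)/(nJ)$. The value $\rho$ in Theorem 2.1 satisfies the following.*

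*(a) $\rho\le d\,h(x)$. If $\epsilon<1$, then also $\rho\ge d\,h((1-\epsilon)x)$.*

*(b) $\rho$ is nondecreasing in $R$, and $0\le\rho(n,d,\infty)-\rho\le 2n/\sqrt R$.*

The proof is in Appendix C.

For fixed $R$, integration in polar coordinates shows that (1), with the population Fisher information, equals $\frac d2\log(ex)+O(\log d)$. Also $h(x)=\frac12\log(ex)+O(1/x)$ as $x\to\infty$. Hence (1) is accurate to $o(d)$ throughout the range $\log^3n\ll d\ll n$.

At fixed $n/d$, however, (1) is not the right formula. The quantity $\frac12\log(ex)$ tends to $-\infty$ as $R\to0$ and to $+\infty$ as $R\to\infty$. The limit (4) always lies in $[0,\delta\log2]$.

## 3 Online Prediction

### 3.1 Background on Online Predictors

We call $Q$ *online* if
$$Q(\mathbf y|\mathbf X)=\prod_{t=1}^nQ_t(y_t\mid \mathbf x_1,\dots,\mathbf x_t,y_1,\dots,y_{t-1}).$$
A Bayes mixture $\int\prod_t\sigma(y_t\mathbf x_t^T\mathbf w)\,\pi(d\mathbf w)$ is online whenever $\pi$ does not depend on $\mathbf X$. Examples are the mixtures of [KN04, FKL+18] and the mixture with the population Jeffreys prior. We keep the criterion (2), so the labels may depend on all features, as in [WHGS23].

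### 3.2 The Sub-optimality Gap of Online Predictors

In classical models of fixed dimension, slightly modified Jeffreys mixtures are minimax up to $o(1)$ [XB00]. In the proportional regime, no online predictor matches even the leading constant.

**Theorem 3.1 (Online gap).** *Let Assumption 1 hold, fix $\delta,R\in(0,\infty)$, and let $d\to\infty$ with $n/d\to\delta$. There is $c=c(\delta,R)>0$ such that every sequence of online predictors satisfies*
$$\mathbb P\big(\mathrm{Reg}(Q,\mathbf X)\ge\mathcal R(\mathbf X)+cd\big)\to1.$$

The proof, in Appendix D, finds a set of labelings that accounts for the exponential order of $S(\mathbf X)$. For these labelings, a classifier fitted to the early samples has non-Gaussian projections on the late features. An online predictor gives this event exponentially small probability.

## 4 Special Cases

The following expressions hold with probability tending to one, by Theorem 2.1 and Corollary 2.1.

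| Regime | Minimax regret |
|---|---|
| $R$ fixed, $\log^3n\ll d\ll n$ | $\frac d2\log\frac{enJR^2}{d}+o(d)$ |
| $R=B/\sqrt d$, $B$ fixed, $\log^2n\ll d\le n^{O(1)}$ | $(1+o(1))\,d\,h\big(\frac{nB^2}{4d^2}\big)$ |
| $n/d\to\delta$, $R$ fixed | $\rho(n,d,R)+O(\sqrt d\log d)$ |
| $n/d\to\delta$, $R\to\infty$ at any rate | $nH(\min\{1/\delta,1/2\})+o(d)$ |

The second row corresponds to features of norm about one and weights of norm at most $B$. There $J\to1/4$, and $\epsilon\to0$ because $h(x)\le\sqrt x$. This row gives the sharp constant across the transition at $d\asymp\sqrt n$, beyond which the regret approaches $B\sqrt n/2$. The last row is the exponent in Cover's count of separable labelings [Cov65].

## 5 Conclusion and Future Work

We determined the fixed-design minimax regret of logistic regression with Gaussian features and Euclidean weight constraints. We also showed that it cannot be attained online in the proportional regime. The exact online constant remains open. So do the corresponding formulas for worst-case features, other norms and other links.

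## References

[AC08] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.

[ALMT14] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. Inf. Inference, 2014.

[AMS25] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint, 2025.

[BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[Cov65] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput., 1965.

[DJWS24] M. Drmota, P. Jacquet, C. Wu, W. Szpankowski. Minimax regret with unbounded weights. ISIT, 2024.

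[DSYW20] R. Dwivedi, C. Singh, B. Yu, M. Wainwright. Revisiting minimum description length complexity in overparameterized models. arXiv:2006.10189.

[Fei06] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J. Comput., 2006.

[FKL+18] D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan. Logistic regression: the importance of being improper. COLT, 2018.

[Fri90] A. Frieze. On the independence number of random graphs. Discrete Math., 1990.

[Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.

[JSS21] P. Jacquet, G. Shamir, W. Szpankowski. Precise minimax regret for logistic regression with categorical feature values. ALT, 2021.

[JSS22] P. Jacquet, G. Shamir, W. Szpankowski. Precise minimax regret for logistic regression. ISIT, 2022.

[KN04] S. Kakade, A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.

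[MBB20] A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. MSML, 2020.

[Mou23] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[QRZ24] J. Qian, A. Rakhlin, N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. Preprint, 2024.

[Ris96] J. Rissanen. Fisher information and stochastic complexity. IEEE Trans. Inf. Theory, 1996.

[SC19] P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. PNAS, 2019.

[Sha20] G. Shamir. Logistic regression regret: what's the catch? COLT, 2020.

[Sht87] Y. Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm., 1987.

[Sto13] M. Stojnic. Lifting $\ell_1$-optimization strong and sectional thresholds. Preprint, 2013.

[TAH18] C. Thrampoulidis, E. Abbasi, B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. IEEE Trans. Inf. Theory, 2018.

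[WHGS23] C. Wu, M. Heidari, A. Grama, W. Szpankowski. Expected worst case regret via stochastic sequential covering. TMLR, 2023.

[XB00] Q. Xie, A. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. IEEE Trans. Inf. Theory, 2000.

## A Useful Facts

### A.1 On Gaussian Measures

Let $\mathbf G\in\mathbb R^{n\times k}$, $\mathbf g\in\mathbb R^n$, $\mathbf h\in\mathbb R^k$ and $G$ be independent, with iid standard normal entries. Let $\mathcal C\subset\mathbb R^n$ be closed and nonempty.

**(G1)** The variable $\min_{\|\mathbf w\|=1}\mathrm{dist}(\mathbf G\mathbf w,\mathcal C)+G$ stochastically dominates $\mathrm{dist}(\mathbf g,\mathcal C)-\|\mathbf h\|$. This is Gordon's theorem [Gor85] for the processes $\mathbf u^T(\mathbf G\mathbf w-\mathbf c)+G$ and $\mathbf u^T(\mathbf g-\mathbf c)+\mathbf h^T\mathbf w$. The outer minimum is over unit $\mathbf w$ and $\mathbf c\in\mathcal C$, and the inner maximum is over unit $\mathbf u$.

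**(G2)** If $\mathcal C$ is convex, then $b\mapsto\mathbb P(\mathrm{dist}(\mathbf g,\mathcal C)\le b)$ is log-concave. Under a density proportional to $\phi_Re^{-V}$ with $V$ convex, $\mathrm{Var}(f)\le R^2\,\mathbb E f'^2$. See [BL76].

**(G3)** A 1-Lipschitz function of $\mathbf g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Also $\mathbb P(\|\mathbf G\|_{\rm op}>\sqrt n+\sqrt k+t)\le e^{-t^2/2}$. If a set has Gaussian measure $p$, then $\mathbf g$ is within $\sqrt{2\log(1/p)}+t$ of it with probability at least $1-e^{-t^2/2}$. See [BLM13].

### A.2 On Independent Variables

**(I1)** If $\xi_i\ge0$ are independent with $\mathbb E\xi_i\le1$, then $\mathbb P(\sum\xi_i<\sum\mathbb E\xi_i+1)\ge1/13$ [Fei06].

**(I2)** Let $Y\ge0$ be a function of independent variables, and let $Y_i$ not depend on the $i$th one. Suppose $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)\le Y$. Then [BLM13, Thm. 6.12]
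$$\mathbb P(Y\ge\mathbb EY+t)\le e^{-t^2/(2\mathbb EY+2t/3)},\qquad\mathbb P(Y\le\mathbb EY-t)\le e^{-t^2/(2\mathbb EY)}.$$

### A.3 On Moreau Envelopes

Let $z=z(\omega)$ be the minimizer defining $M(\omega;\tau)$, and put $s=\sigma(-z)=-\ell'(z)$. Primes on $M$, $z$ and $s$ denote derivatives in $\omega$. The optimality condition gives
$$\omega=z-\tau s,\quad M'=-s,\quad M''=\frac{\sigma'(z)}{1+\tau\sigma'(z)},\quad\partial_\tau M=-\frac{s^2}2,\quad e^{-M}=\sigma(z)e^{-\tau s^2/2}.\tag{5}$$
Also $0<z'\le1$. Since $0<M<\ell$, we have $1<Z<2$.

Let $P_\tau$ be the law under which $\omega$ has density $2\phi_Re^{-M}/Z\le2\phi_R$. Under this law, $z$ has density
$$q(z)=\frac2Z\,\phi_R(z-\tau s)\,\sigma(z)\,e^{-\tau s^2/2}\,(1+\tau\sigma'(z)).\tag{6}$$

**Lemma A.1.**

*(a) The function $p=se^{-M}$ satisfies $p(\omega)\le p(-\omega)$ for $\omega>0$. For all $\alpha>0$ and $b\in\mathbb R$,*
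$$\mathbb E\sum_{y=\pm1}e^{-M(y(\alpha G+b);\tau)}\le Z(\alpha,\tau).$$

*(b) For $r>0$, $P_\tau(z<0\mid|z|=r)<\sigma(-r)$. Moreover $\mathbb E_\tau[zs]>0$.*

*(c) For fixed $v>0$, $Z(R,R^2v)$ increases in $R$, and*
$$0\le1+(1+1/v)^{-1/2}-Z(R,R^2v)\le2/\sqrt R.$$

*(d) Let $\nu=\tau M''+\tau zs/R^2$ and $\kappa(\tau)=n\,\mathbb E_\tau\nu$. Then*
$$\kappa(\tau)=n\Big(\tau+\frac{\tau^2}{R^2}\Big)\mathbb E_\tau s^2,\qquad n\,\mathrm{Var}_\tau(\nu)\le C\Lambda(\kappa+1).$$
*The function $\kappa$ is continuous, with limits $0$ at $0$ and $\infty$ at $\infty$.*

*(e) For every $t\in\mathbb R$, the law of $|z-ts|$ under $P_\tau$ differs from that of $|RG|$.*

*Proof.* (a) Let $(z_1,s_1)$ and $(z_2,s_2)$ correspond to $\omega$ and $-\omega$. Then $z_1>z_2$ and $z_1+z_2=\tau(s_1+s_2)>0$. Put $a=\tanh\frac{z_1+z_2}4$ and $c=\tanh\frac{z_1-z_2}4$, both in $(0,1)$. Since $p=\sigma'(z)e^{-\tau s^2/2}$, the hyperbolic addition formulas give
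$$\log\frac{p(-\omega)}{p(\omega)}=2\log\frac{\cosh(z_1/2)}{\cosh(z_2/2)}-\frac{(z_1+z_2)(s_2-s_1)}2=\frac{ac}{1-a^2c^2}\big(4g(ac)-2g(a)\big),$$
where
$$g(x)=\frac{(1-x^2)\,\mathrm{artanh}\,x}x=1-\sum_{j\ge1}\frac{2x^{2j}}{4j^2-1}.$$
The function $g$ is positive and decreasing on $(0,1)$, which proves the first claim.

Since $p=(e^{-M})'$, the even function $e^{-M(\omega)}+e^{-M(-\omega)}$ is nonincreasing in $|\omega|$. Its superlevel sets are centered intervals. Shifting such an interval cannot increase its Gaussian measure, which proves the second claim.

(b) The function $\sigma'$ is even, $\sigma(-r)<\sigma(r)$, and $|r-\tau\sigma(-r)|\le r+\tau\sigma(r)$. Hence (6) gives $q(r)>e^rq(-r)$, which is the first claim. The second follows from
$$zs=r\sigma(-r)-r\mathbf 1\{z<0\},\qquad r=|z|.\tag{7}$$

(c) We have $M(RG;R^2v)=\min_u\{\ell(Ru)+(u-G)^2/2v\}$. Its derivative in $R$ is $-zs/R$. So the derivative of $Z(R,R^2v)$ is $Z\,\mathbb E_\tau[zs]/R>0$, where $\tau=R^2v$.

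As $R\to\infty$, the minimum tends to $G_-^2/2v$, and $2\mathbb Ee^{-G_-^2/2v}=1+(1+1/v)^{-1/2}$. For the rate, choose $u=\max\{G,R^{-1/2}\}$, so that $\ell(Ru)\le e^{-\sqrt R}$. The total variation distance between $G$ and $G-R^{-1/2}$ is at most $(2\pi R)^{-1/2}$. The deficit is therefore at most $2e^{-\sqrt R}+2(2\pi R)^{-1/2}\le2/\sqrt R$.

(d) Integration by parts gives $\mathbb E_\tau M''=\mathbb E_\tau[M'(\omega/R^2+M')]$. Substituting (5) yields the formula for $\kappa$. Continuity and the limit at $0$ follow from it. As $\tau\to\infty$, we have $\tau s=z-\omega\to\infty$ pointwise, so $\kappa\to\infty$ by Fatou's lemma.

Put $\theta=\tau M''\in[0,1]$. By (b), $n\mathrm{Var}_\tau\theta\le n\mathbb E_\tau\theta\le\kappa$. Next, $(zs)'=sz'-zM''$ and $|z|\le|\omega|+\tau s$, so $\tau|(zs)'|\le2\tau s+|\omega|\theta$. By (G2),
$$n\,\mathrm{Var}_\tau\Big(\frac{\tau zs}{R^2}\Big)\le8\kappa+2n\,\mathbb E_\tau\Big[\frac{\theta\omega^2}{R^2}\Big]\le8\kappa+16\Lambda\kappa+4n\,\mathbb E[G^2\mathbf 1\{G^2>8\Lambda\}].$$
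The last term is bounded by a constant.

(e) Write $z-ts=\omega+t's$ with $t'=\tau-t$. As $\omega\to\infty$, $s=O(e^{-\omega})$ and $e^{-M}\to1$. As $\omega\to-\infty$, $1-s=O(e^{\omega})$ and $e^{-M}\sim e^{\omega+\tau/2}$. Hence, as $x\to\infty$,
$$P_\tau(|z-ts|>x)\sim\frac2Z\Big[\mathbb P(RG>x)+e^{(\tau+R^2)/2}\,\mathbb P(RG>x+t'+R^2)\Big].$$
Divide by $\mathbb P(|RG|>x)$. The limit is $1/Z<1$ if $t'+R^2>0$. It is $(1+e^{(\tau+R^2)/2})/Z>1$ if $t'+R^2=0$, and it is infinite otherwise. ∎

## B Minimax Regret: Proof of Theorem 2.1

Write $L_{\mathbf y}(\mathbf z)=\sum_i\ell(y_iz_i)$, a convex and $\sqrt n$-Lipschitz function. We drop the subscript from $L$ and $F$ when all labels are $+1$. Let $\rho_k=\rho(n,k,R)$. Since $\log Z\ge0$,
$$\rho_k\ge(k/d)\,\rho\qquad(k\le d).\tag{8}$$

### B.1 Reduction to $R\le n^2$

We have $\rho(n,d,\infty)=\inf_{0<t<1}\{n\log(1+t)-d\log t\}$. Substitute $\tau=R^2v$ and $t=(1+1/v)^{-1/2}$ in (3). Lemma A.1(c) and $Z\ge1$ then show that $\rho$ is nondecreasing in $R$, and that
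$$\rho(n,d,\infty)-2n/\sqrt R\le\rho\le\rho(n,d,\infty)\le2d\Lambda.\tag{9}$$
The last inequality uses $t=1/n$.

Let $U_i$ be iid with distribution function $\sigma$. Then
$$\prod_i\sigma(y_i\mathbf x_i^T\mathbf w)=\mathbb P_U\big(y_i(\mathbf x_i^T\mathbf w-U_i)>0\text{ for all }i\big).$$
Thus $S(\mathbf X)$ is at most the expected number of cells in an arrangement of $n$ affine hyperplanes in $\mathbb R^d$. This number is at most $\sum_{j\le d}\binom nj\le t^{-d}(1+t)^n$ for $0<t<1$. Hence $\mathcal R\le\rho(n,d,\infty)$ for every $R$.

Since $\mathcal R$ is nondecreasing in $R$, (9) shows that the theorem at $R=n^2$ implies it for all larger $R$. We assume $R\le n^2$ from now on.

### B.2 An Upper Bound with Offsets

**Lemma B.1.** *Let $\mathcal C\subset\mathbb R^n$ be closed, convex and nonempty, and let $D=\mathrm{dist}(\mathbf g,\mathcal C)$. For every $v>0$,*
$$\mathbb P(\mathbf G\mathbf w\in\mathcal C\text{ for some unit }\mathbf w\in\mathbb R^k)\le(1+1/v)^{k/2}\big[(2n+1)\,\mathbb Ee^{-D^2/2v}+e^{-n}\big].$$

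*Proof.* Call the probability $P$. For $\beta\ge0$, (G1) gives $Pe^{\beta^2/2}\le\mathbb Ee^{-\beta D}\,\mathbb Ee^{\beta\|\mathbf h\|}$. Using $\beta\|\mathbf h\|\le\frac{\beta^2(1+v)}2+\frac{\|\mathbf h\|^2}{2(1+v)}$, we obtain
$$P\le(1+1/v)^{k/2}e^{\beta^2v/2}\,\mathbb Ee^{-\beta D}.$$

By (G2), $f(b)=\log\mathbb P(D\le b)$ is concave. Let $b_\star$ maximize $f(b)-b^2/2v$ over $b\ge0$, and call the maximum $\log m$. Then $m\le\mathbb Ee^{-D^2/2v}$.

Choose $\beta=b_\star/v$. Optimality of $b_\star$ gives $f(b)\le f(b_\star)+\beta(b-b_\star)$ for all $b\ge0$. Equivalently, $\mathbb P(D\le b)\le m_1e^{\beta b}$ with $m_1=me^{-\beta^2v/2}$. Since $f\le0$, we have $m_1\ge m^2$. Therefore
$$\mathbb Ee^{-\beta D}\le\int_0^1\min\{1,m_1/x\}\,dx\le m_1\big(1+2\log(1/m)\big).$$
The claim follows from $m\log(1/m)\le nm+e^{-n-1}$. ∎

**Lemma B.2.** *Let $1\le k\le d$, and let $\mathbf b_1,\mathbf b_2\in\mathbb R^n$ be deterministic with norms at most $N^5$. Then*
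$$\mathbb E\sum_{\mathbf y}\ \sup_{\|\mathbf w\|\le R,\ |t_1|,|t_2|\le1}e^{-L_{\mathbf y}(\mathbf G\mathbf w+t_1\mathbf b_1+t_2\mathbf b_2)}\le N^Ce^{\rho_k}.$$

*Proof.* First fix $\alpha\in(0,R]$ and $\mathbf b\in\mathbb R^n$. Put $f_{\mathbf y}=\min_{\|\mathbf w\|=1}L_{\mathbf y}(\alpha\mathbf G\mathbf w+\mathbf b)$. Then
$$e^{-f_{\mathbf y}}\le e^{-n}+\sum_{j=1}^ne^{1-j}\mathbf 1\{f_{\mathbf y}\le j\}.$$
Apply Lemma B.1 to the set $\{\mathbf u:L_{\mathbf y}(\alpha\mathbf u+\mathbf b)\le j\}$. Its distance $D$ from $\mathbf g$ satisfies
$$j+\frac{D^2}{2v}\ge\sum_iM\big(y_i(\alpha g_i+b_i);\alpha^2v\big).$$
By Lemma A.1(a),(c), the sum over $\mathbf y$ of $\mathbb Ee^{-j-D^2/2v}$ is at most $Z(\alpha,\alpha^2v)^n\le Z(R,R^2v)^n$. We sum over $j$, use $2^ne^{-n}\le1\le Z$, and optimize $v$. This gives
$$\mathbb E\sum_{\mathbf y}e^{-f_{\mathbf y}}\le12n^2e^{\rho_k}.\tag{10}$$
For $\alpha=0$ the sum equals one, so (10) still holds.

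Suppose $\|\mathbf G\|_{\rm op}\le2N$. Rounding $\|\mathbf w\|$, $t_1$ and $t_2$ toward zero on a grid of spacing $N^{-7}$ changes the loss by at most one. There are at most $N^C$ grid points, and (10) applies to each. By (G3), the complementary event has probability at most $2^{-n}$, so it contributes at most one. ∎

### B.3 A Planted Design

Fix $1\le k\le d-1$ and $\tau>0$. For $\mathbf z\in\mathbb R^n$, define
$$s_i=\sigma(-z_i),\qquad\mathbf D=\mathrm{diag}(\sigma'(z_i)),\qquad\lambda=\mathbf z^T\mathbf s/R^2.$$
Let $d_1,\dots,d_{n-1}$ be the eigenvalues of the compression of $\mathbf D$ to $\mathbf s^\perp$. When $\lambda>0$, let $K$ be, given $\mathbf z$, a sum of independent variables: one $\mathrm{Poisson}(\tau\lambda)$, and one $\mathrm{Bernoulli}(\tau d_i/(1+\tau d_i))$ for each $i$.

The *planted design* is the $n\times(k+1)$ matrix
$$\mathbf A^\circ=\mathbf z\mathbf w^T/R^2+\mathbf B.\tag{11}$$
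Here the $z_i$ are iid with density $q$, and $\mathbf w$ is independently uniform on the sphere of radius $R$. Given these, $\mathbf B$ is standard Gaussian on the space $\{\mathbf B:\mathbf B\mathbf w=0,\ \mathbf B^T\mathbf s=0\}$. Let $\Theta$ be the determinant of $\lambda\mathbf I+\mathbf B^T\mathbf D\mathbf B$ on $\mathbf w^\perp$.

**Lemma B.3.** *Let $\mathbf A\in\mathbb R^{n\times(k+1)}$ be standard Gaussian. For every measurable $f\ge0$,*
$$2^n\,\mathbb E\big[f(\mathbf A)e^{-F(\mathbf A)}\big]\ge2e^{\rho_k}\,\mathbb E\Big[\frac{\mathbf 1\{\lambda>0\}\,\mathbb P(K=k|\mathbf z)}{1+\tau\|\mathbf s\|}\cdot\frac{\mathbb E_{\mathbf B}[\Theta f(\mathbf A^\circ)]}{\mathbb E_{\mathbf B}\Theta}\Big].$$
*Moreover, $\mathbb E_{\mathbf B}\Theta^2\le d^2(\mathbb E_{\mathbf B}\Theta)^2$ when $\lambda>0$.*

*Proof.* **Change of variables.** A matrix $\mathbf A$ of the form (11) satisfies
$$\mathbf A\mathbf w=\mathbf z,\qquad\mathbf A^T\mathbf s=\lambda\mathbf w.\tag{12}$$
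If $\lambda>0$, then $\mathbf w$ minimizes the strictly convex function $L(\mathbf A\,\cdot)+\lambda\|\cdot\|^2/2$. It is therefore the unique minimizer of $L(\mathbf A\,\cdot)$ on the ball. So $F(\mathbf A)=L(\mathbf z)$, and the map $(\mathbf w,\mathbf z,\mathbf B)\mapsto\mathbf A$ is injective on $\{\lambda>0\}$.

To compute its Jacobian, take local orthonormal frames $\mathbf U$ of $\mathbf s^\perp$ and $\mathbf V$ of $\mathbf w^\perp$, and write $\mathbf B=\mathbf U\widetilde{\mathbf B}\mathbf V^T$. A variation $\dot{\mathbf A}$ has orthonormal coordinates
$$\boldsymbol\xi_1=\dot{\mathbf A}\mathbf w/R,\qquad\boldsymbol\xi_2=\mathbf V^T\dot{\mathbf A}^T\mathbf s/\|\mathbf s\|,\qquad\boldsymbol\xi_3=\mathbf U^T\dot{\mathbf A}\mathbf V.$$
Differentiating (12), with $\dot{\mathbf s}=-\mathbf D\dot{\mathbf z}$, gives
$$R\boldsymbol\xi_1=\dot{\mathbf z}-\mathbf A\dot{\mathbf w},\qquad\|\mathbf s\|\boldsymbol\xi_2=R\,\mathbf V^T\mathbf A^T\mathbf D\boldsymbol\xi_1+\mathbf V^T(\lambda\mathbf I+\mathbf B^T\mathbf D\mathbf B)\dot{\mathbf w}.$$
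The coordinate $\boldsymbol\xi_3$ is the variation of $\widetilde{\mathbf B}$ plus terms linear in $(\dot{\mathbf w},\dot{\mathbf z})$. The Jacobian is thus $R^{-n}\|\mathbf s\|^{-k}\Theta$. Since $\|\mathbf A\|_F^2=\|\mathbf z\|^2/R^2+\|\mathbf B\|_F^2$,
$$\mathbb E[fe^{-F}]\ge\int_{R\mathbb S^k}\int_{\lambda>0}\phi_R^{\otimes n}(\mathbf z)\,e^{-L(\mathbf z)}\,(2\pi\|\mathbf s\|^2)^{-k/2}\,\mathbb E_{\mathbf B}[\Theta f(\mathbf A^\circ)]\,d\mathbf z\,d\mathbf w.\tag{13}$$

**Moments of $\Theta$.** Diagonalize the compression of $\mathbf D$. By Cauchy–Binet,
$$\Theta=\sum_j\lambda^{k-j}\sum_{|I|=|I'|=j}\Big(\prod_{i\in I}d_i\Big)\det(\widetilde{\mathbf B}_{I,I'})^2.$$
A standard Gaussian $j\times j$ determinant has second moment $j!$ and fourth moment $j!(j+2)!/2$. Minkowski's inequality now gives the stated bound on $\mathbb E_{\mathbf B}\Theta^2$. The expansion also gives
$$\mathbb E_{\mathbf B}\Theta=k!\,\tau^{-k}e^{\tau\lambda}\prod_i(1+\tau d_i)\;\mathbb P(K=k|\mathbf z).$$
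By Cramer's rule and $\sigma'(z_i)\le s_i$,
$$\prod_i(1+\tau d_i)=\det(\mathbf I+\tau\mathbf D)\,\frac{\mathbf s^T(\mathbf I+\tau\mathbf D)^{-1}\mathbf s}{\|\mathbf s\|^2}\ge\frac{\det(\mathbf I+\tau\mathbf D)}{1+\tau\|\mathbf s\|}.$$

**Collecting terms.** Put $t=\tau+\tau^2/R^2$. By (6),
$$2^n\phi_R^{\otimes n}(\mathbf z)\,e^{-L(\mathbf z)+\tau\lambda}\det(\mathbf I+\tau\mathbf D)=Z^n\,q^{\otimes n}(\mathbf z)\,e^{t\|\mathbf s\|^2/2}.$$
Minimizing over $\|\mathbf s\|$ gives $e^{t\|\mathbf s\|^2/2}\|\mathbf s\|^{-k}\ge(et/k)^{k/2}$. Furthermore,
$$|\mathbb S^k|\,k!=2^{k+1}\pi^{k/2}\,\Gamma(k/2+1)\ge2(2\pi k/e)^{k/2}.$$
Substituting in (13) yields the claimed expectation with prefactor
$$2Z^n(R^2t/\tau^2)^{k/2}=2Z^n(1+R^2/\tau)^{k/2}\ge2e^{\rho_k}.\qquad∎$$

### B.4 From the Planted Design to a Gaussian Design

The next statement allows restrictions on the labelings, which Appendix D will need.

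**Proposition B.1.** *Suppose $d\ge C\Lambda$ for a large enough $C$. There is $\tau>0$ with $|\kappa(\tau)-d|\le C\sqrt{d\Lambda}$ such that the following holds.*

*For every set $\mathcal H\subset\mathbb R^n$ of $q^{\otimes n}$-probability at least $0.995$, there is an integer $k\in[d-C\sqrt{d\Lambda},\,d-1]$ with this property. If a Borel set $\mathcal A\subset\mathbb R^{n\times(k+1)}$ satisfies $\mathbb P_{\mathbf B}(\mathbf A^\circ\notin\mathcal A)\le1/(8d^2)$ for all $\mathbf z\in\mathcal H$ and all $\mathbf w$, then*
$$S_{\mathcal A}(\mathbf A):=\sum_{\mathbf y}e^{-F_{\mathbf y}(\mathbf A)}\,\mathbf 1\{\mathrm{diag}(\mathbf y)\mathbf A\in\mathcal A\}\ \ge\ N^{-C}e^{\rho_k}$$
*with probability at least $N^{-C}$ over a standard Gaussian $\mathbf A$.*

*Proof.* Put $\Delta=C_1\sqrt{d\Lambda}$ for a large constant $C_1$. We may assume $d-1-2\Delta\ge1$. By Lemma A.1(d), we can choose $\tau$ with $\kappa(\tau)=d-1-\Delta$.

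**The sign of $\lambda$.** Condition on all $r_i=|z_i|$. Put $a_i=r_i\sigma(-r_i)$ and $\xi_i=r_i\mathbf 1\{z_i<0\}$, and let $a_j$ be the largest $a_i$. Lemma A.1(b) gives $\mathbb E\xi_i\le a_i$. By (I1), applied to $\xi_i/a_j$ for $i\ne j$, we have $\sum_{i\ne j}\xi_i<\sum_ia_i$ with probability at least $1/13$. Independently, $\xi_j=0$ with probability at least $1/2$. By (7), $\mathbb P(\lambda>0)\ge1/26$.

**The choice of $k$.** Let $\mu=\sum_i\nu(z_i)$ and $\boldsymbol\omega=\mathbf z-\tau\mathbf s$. Lemma A.1(d) and the density bound $2\phi_R$ give
$$\mathbb E\mu=\kappa,\quad\mathrm{Var}\,\mu\le Cd\Lambda,\quad\mathbb E\,\tau^2\|\mathbf s\|^2\le R^2d,\quad\mathbb E\|\boldsymbol\omega\|^2\le2nR^2.$$
Let $\mathcal G$ consist of those $\mathbf z\in\mathcal H$ for which
$$\lambda>0,\quad|\mu-\kappa|\le\Delta/2,\quad\tau\|\mathbf s\|\le20R\sqrt d,\quad\|\boldsymbol\omega\|\le30R\sqrt n.$$
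For large $C_1$, $\mathbb P(\mathcal G)\ge\frac1{26}-\frac3{400}-0.005\ge\frac1{40}$. On $\mathcal G$ we also have $\|\mathbf z\|\le N^5$.

By eigenvalue interlacing, $\mu-1\le\mathbb E[K|\mathbf z]\le\mu$. On $\mathcal G$, also $\mathrm{Var}(K|\mathbf z)\le\mu\le d$. Chebyshev's inequality gives $|K-\kappa|\le\Delta$ with conditional probability at least $3/4$. Hence some integer $k\in[d-1-2\Delta,\,d-1]$ satisfies
$$\mathbb P(\mathbf z\in\mathcal G,\ K=k)\ge1/(60d).\tag{14}$$

**The Shtarkov sum of the planted design.** Fix $\mathbf z\in\mathcal G$ and $\mathbf w$. Write $\mathbf B=(\mathbf I-\hat{\mathbf s}\hat{\mathbf s}^T)\mathbf G\mathbf V^T$, where $\hat{\mathbf s}=\mathbf s/\|\mathbf s\|$ and $\mathbf G\in\mathbb R^{n\times k}$ is standard Gaussian. If $\|\mathbf G\|_{\rm op}\le2N$ and $\|\mathbf w'\|\le R$, then
$$\mathbf A^\circ\mathbf w'=\mathbf G(\mathbf V^T\mathbf w')+t_1\mathbf z+t_2\,(2NR\,\hat{\mathbf s})\quad\text{for some }|t_1|,|t_2|\le1.$$
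The exceptional event has probability at most $2^{-n}$. So Lemma B.2 gives $\mathbb E_{\mathbf B}S(\mathbf A^\circ)\le N^Ce^{\rho_k}$.

Set $u=8d^2N^Ce^{\rho_k}$ and $f=\mathbf 1_{\mathcal A}\mathbf 1\{S\le u\}$. Markov's inequality gives $\mathbb P_{\mathbf B}(f(\mathbf A^\circ)=0)\le1/(4d^2)$. By Cauchy–Schwarz and the moment bound in Lemma B.3,
$$\mathbb E_{\mathbf B}[\Theta f(\mathbf A^\circ)]\ge\tfrac12\,\mathbb E_{\mathbf B}\Theta.$$

**Conclusion.** Changing the signs of rows preserves both $S$ and the law of $\mathbf A$. By Lemma B.3 and (14),
$$\mathbb E\big[S_{\mathcal A}(\mathbf A)\mathbf 1\{S(\mathbf A)\le u\}\big]=2^n\,\mathbb E[fe^{-F}]\ge\frac{e^{\rho_k}}{60d\,(1+20R\sqrt d)}=:2m.$$
The variable on the left is at most $u$. It therefore exceeds $m$ with probability at least $m/u\ge N^{-C}$. ∎

### B.5 Completing the Proof of Theorem 2.1

Lemma B.2 with $k=d$ gives $\mathbb ES\le N^Ce^\rho$. The upper bound follows by Markov's inequality. Jensen's inequality gives $\mathbb E\mathcal R\le\rho+C\Lambda$.

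For the lower bound, suppose first that $d<C\Lambda$. Then $\rho\le C\Lambda^2$ by (9), so $\mathcal R\ge0$ suffices.

Otherwise, apply Proposition B.1 with no restrictions to the first $k+1$ columns of $\mathbf X$. Adding columns can only increase $S$. By (8) and (9),
$$\rho-\rho_k\le C\rho\sqrt{\Lambda/d}\le C\Lambda\sqrt\rho.$$
Hence
$$\mathbb P\big(\mathcal R\ge\rho-C\Lambda(1+\sqrt\rho)\big)\ge N^{-C}.\tag{15}$$

We now check (I2) for $\mathcal R/\log2$, following the argument for combinatorial entropies in [BLM13]. Let $S_i$ be the Shtarkov sum without row $i$. The two probabilities of $y_i$ sum to one, and each is at most one. Thus $S_i\le S\le2S_i$.

Draw $\mathbf y$ with probability $e^{-F_{\mathbf y}}/S$, and let $\hat{\mathbf w}$ attain $F_{\mathbf y}$. Then $\log S=H(\mathbf y)-\mathbb EF_{\mathbf y}$. The Gibbs variational principle gives
$$\log S_i\ge H(\mathbf y_{-i})-\mathbb E\sum_{j\ne i}\ell(y_j\mathbf x_j^T\hat{\mathbf w}).$$
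Han's inequality states that $\sum_iH(\mathbf y_{-i})\ge(n-1)H(\mathbf y)$. So $\sum_i\log S_i\ge(n-1)\log S$, as (I2) requires.

The upper tail in (I2), together with (15) and $\mathbb E\mathcal R\le\rho+C\Lambda$, forces
$$\mathbb E\mathcal R\ge\rho-C\Lambda(1+\sqrt\rho).$$
The lower tail gives $\mathcal R\ge\mathbb E\mathcal R-C\sqrt{\Lambda(\rho+\Lambda)}$ with probability at least $1-1/(2N)$. ∎

## C Closed-form Bounds: Proof of Corollary 2.1

Part (b) was proved in (9). For part (a), take expectations over $\omega=RG$. By (5), $\partial_\tau Z=\mathbb E[s^2e^{-M}]$, which equals $J/2$ at $\tau=0$. Also $\partial_\tau s=ss'$. Gaussian integration by parts gives
$$\partial_\tau^2Z=\mathbb E\Big[e^{-M}\Big(\frac{s^4}2+2s^2s'\Big)\Big]=-\frac16\mathbb E[s^4e^{-M}]+\frac2{3R^2}\mathbb E[\omega s^2p(\omega)].$$
The last expectation is nonpositive, by Lemma A.1(a) and because $s$ is decreasing. So $Z$ is concave in $\tau$, and $\log Z\le\tau J/2$. Substituting $\tau=R^2v$ in (3) gives $\rho\le d\,h(x)$.

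Since $\ell''\le1/4$, we have $M(\omega;\tau)\le\ell(\omega)-\tau\ell'(\omega)^2/(2+\tau/2)$. This gives $Z\ge1+\tau J/(2+\tau/2)$. Using $\log(1+a)\ge a/(1+a)$ and $J\le1/4$, we get
$$\log Z\ge\frac{\tau J}{2+\tau}.$$
If $\tau/(2+\tau)>\epsilon$, the objective in (3) exceeds $nJ\epsilon=d\,h(x)$. Otherwise $\log Z\ge(1-\epsilon)\tau J/2$, and the objective is at least $d\,h((1-\epsilon)x)$. ∎

## D Online Prediction: Proof of Theorem 3.1

In this section constants may depend on $\delta$ and $R$. They do not depend on the small number $\varepsilon>0$ chosen below, unless indicated.

Take $\tau$ from Proposition B.1. Since $\kappa(\tau)/n\to1/\delta$, Lemma A.1(d) confines $\tau$ to a compact set $\mathcal T\subset(0,\infty)$. By Lemma A.1(b), $\lambda_0:=n\,\mathbb E_\tau[zs]/R^2$ is at least $n/C$.

**A test statistic.** Use the subscript $2$ for the last $m=\lfloor\varepsilon n\rfloor$ rows or entries, and the subscript $1$ for the others. For a matrix $\mathbf A$, let
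$$\hat{\mathbf w}=\arg\min_{\mathbf w}\ L(\mathbf A_1\mathbf w)+\frac{\lambda_0}2\|\mathbf w\|^2.$$
Comparison with $\mathbf w=0$ gives $\|\hat{\mathbf w}\|\le C$. Let $T(\mathbf A)$ be the Wasserstein distance $W_1$ between the empirical law of the entries of $|\mathbf A_2\hat{\mathbf w}|$ and the law of $\|\hat{\mathbf w}\||G|$.

**Step 1: $T$ is large for the planted design.** Let $\mathcal H$ consist of those $\mathbf z$ for which
$$\|\mathbf z\|\le C\sqrt n,\quad\|\mathbf z_2\|\le C\sqrt m,\quad\|\mathbf s_2\|\ge\sqrt m/C,\quad|\lambda-\lambda_0|\le\sqrt\varepsilon\,n,$$
and for which the empirical law of $\mathbf z_2$ is within $\sqrt\varepsilon$ of $q$ in $W_1$. The moments of $q$ are bounded uniformly on $\mathcal T$, so $\mathbb P(\mathcal H)\to1$. Take the corresponding $k$ from Proposition B.1.

Fix $\mathbf z\in\mathcal H$ and $\mathbf w$, and write $\mathbf A=\mathbf A^\circ$. Except with exponentially small probability, $\|\mathbf A\|_{\rm op}$ and $\|\mathbf B\|_{\rm op}$ are at most $C\sqrt n$. By (12), the gradient of the ridge objective at $\mathbf w$ is $\mathbf A_2^T\mathbf s_2+(\lambda_0-\lambda)\mathbf w$. Strong convexity gives $\|\hat{\mathbf w}-\mathbf w\|\le C\sqrt\varepsilon$.

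Let $\mathbf P$ be the projection onto $\mathbf s_2^\perp$. Since $\mathbf B\mathbf w=0$,
$$\mathbf A_2\hat{\mathbf w}=\frac{\mathbf w^T\hat{\mathbf w}}{R^2}\,\mathbf z_2-t\,\mathbf s_2+\mathbf P\mathbf B_2(\hat{\mathbf w}-\mathbf w),\qquad|t|\le\frac{\|\mathbf B\|_{\rm op}\|\hat{\mathbf w}-\mathbf w\|}{\|\mathbf s_2\|}\le C_0.$$
The jointly Gaussian matrices $\mathbf P\mathbf B_2$ and $\mathbf B_1$ are uncorrelated, because $\{0\}\oplus\mathbf s_2^\perp\subset\mathbf s^\perp$. So $\mathbf P\mathbf B_2$ is independent of $\hat{\mathbf w}$. By (G3), the last term has norm at most $2\sqrt m\,\|\hat{\mathbf w}-\mathbf w\|$, except with probability $e^{-m/2}$. Consequently,
$$\|\mathbf A_2\hat{\mathbf w}-(\mathbf z_2-t\mathbf s_2)\|\le C\sqrt{\varepsilon m}.$$

By Lemma A.1(e), continuity and compactness,
$$3\eta:=\inf_{\tau\in\mathcal T,\ |t|\le C_0}W_1\big(|z-ts|,\,|RG|\big)>0.$$
It follows that $T(\mathbf A)\ge3\eta-C\sqrt\varepsilon$. Fix $\varepsilon$ so that this is at least $2\eta$. For large $d$, Proposition B.1 then applies to
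$$\mathcal A=\{\mathbf A:\|\mathbf A\|_{\rm op}\le C\sqrt n,\ T(\mathbf A)\ge2\eta\}.$$

**Step 2: Transfer to a typical design.** Let $\bar{\mathbf X}$ be the first $k+1$ columns of $\mathbf X$. By Proposition B.1, (8) and (G3), with probability tending to one there is a matrix $\mathbf X'$ such that
$$\|\bar{\mathbf X}-\mathbf X'\|_F\le C\sqrt\Lambda,\qquad S_{\mathcal A}(\mathbf X')\ge e^{\rho-o(d)}.$$

Consider a perturbation of this size of a matrix in $\mathcal A$. It changes $F$ by at most $C\sqrt{n\Lambda}=o(d)$. It changes the gradient of the ridge objective on $\{\|\mathbf w\|\le C\}$ by at most $C\sqrt{n\Lambda}$. Hence it moves $\hat{\mathbf w}$ by at most $C\sqrt{\Lambda/n}$, and changes $T$ by $o(1)$.

Define $\mathcal Y(\mathbf X)=\{\mathbf y:T(\mathrm{diag}(\mathbf y)\bar{\mathbf X})\ge\eta\}$. Since $F_{\mathbf y}(\mathbf X)\le F_{\mathbf y}(\bar{\mathbf X})$, with probability tending to one
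$$\sum_{\mathbf y\in\mathcal Y(\mathbf X)}e^{-F_{\mathbf y}(\mathbf X)}\ge e^{\rho-o(d)}.\tag{16}$$

**Step 3: Online predictors give $\mathcal Y$ little mass.** Draw $\mathbf X$, and then draw $\mathbf y\sim Q(\cdot|\mathbf X)$. Because $Q$ is online, the last $m$ features are independent of the first $n-m$ labeled samples, and hence of $\hat{\mathbf w}$. The last $m$ labels do not affect $T$, which uses absolute values.

Given the early samples, $T$ is therefore a $C/\sqrt m$-Lipschitz function of $m$ iid standard normals, with mean $o(1)$. By (G3), there is $c>0$, depending on $\delta$ and $R$ through $\eta$ and $\varepsilon$, such that $\mathbb E\,Q(\mathcal Y(\mathbf X)|\mathbf X)\le e^{-3cd}$ for large $d$. By Markov's inequality, $Q(\mathcal Y(\mathbf X)|\mathbf X)\le e^{-2cd}$ with probability tending to one. With (16), this gives
$$\mathrm{Reg}(Q,\mathbf X)\ge\log\frac{\sum_{\mathbf y\in\mathcal Y(\mathbf X)}e^{-F_{\mathbf y}(\mathbf X)}}{Q(\m
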